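# The Actor Space Complexity of Agnostic Reinforcement Learning with Non-Convex Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic reinforcement learning (RL) with a non-convex policy class $\Pi$ under variational gradient dominance (VGD). Existing methods for this setting store one member of $\Pi$ (an *actor*) per iteration, and those that store a constant number of actors need $\Pi$ to be convex. We determine how many actors are required. Let $A$ be the number of actions, $H$ the horizon, and $\nu$ the VGD coefficient.

*(i)* Under VGD on the convex hull of $\Pi$, the optimal sample complexity of learners that act with $m\le cH$ actors is $(1+A/m)^{\Theta(H)}$, up to polynomial factors. With $H$ actors it is polynomial. The lower bound holds even when a single actor is optimal.

*(ii)* For methods that interact only through an optimization oracle on fresh data, $\Theta(\nu/\epsilon)$ actors are necessary and sufficient for accuracy $\epsilon$, up to horizon factors.

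*(iii)* If VGD holds only on mixtures of $k$ actors, the best suboptimality attainable with polynomially many samples is $\Theta(\min\{1,\nu H^2/k\})$. In particular, VGD on $\Pi$ alone does not imply learnability, contrary to a guarantee stated in earlier work.

## 1 Introduction

A policy optimization method repeatedly collects trajectories and trains a model on them. The trained model, called an actor, belongs to a class $\Pi$ such as a neural network architecture. In the agnostic setting the goal is to compete with the best member of $\Pi$. Without further assumptions this takes $A^{\Theta(H)}$ episodes, which is also the cost of choosing actions uniformly at random (Kearns et al., 1999; Krishnamurthy et al., 2016).

Sherman et al. (2025b) showed that VGD, a condition on the optimization landscape, gives polynomial sample complexity. They also identified a resource that decides whether a method is practical: its *actor space complexity*, the number of actors it must keep at once. Their methods with constant actor space require a convex class. For non-convex classes, which include the usual network architectures, they use Conservative Policy Iteration (CPI; Kakade and Langford, 2002). CPI keeps every actor it trains, about $\nu^2/\epsilon$ in all, up to horizon factors.

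No method in their comparison is both agnostic and actor efficient on general non-convex classes. We show that there is no such method, and we determine what is possible for each number of actors.

### 1.1 Our contributions

**The tradeoff between actors and samples.** Our main result (Theorem 4) is that acting with $m\le cH$ actors costs $(1+A/m)^{\Theta(H)}$ episodes. With a constant number of actors, VGD therefore improves on random exploration by at most a constant factor in the exponent. With $H$ actors the cost is polynomial, for any $\nu$ and $\epsilon$.

The lower bound allows arbitrary ways of combining actors and unlimited computation between episodes. It holds when $\Pi$ contains an optimal policy. So overparameterization is statistically necessary here: the policy that collects the data must be $\widetilde\Omega(H)$ times larger than the policy being learned. We also show that the upper bound needs no replay of old data, at the price of a logarithm in the exponent (Theorem 5).

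**Optimal memory for first-order methods.** A variant of CPI that keeps $m$ actors reaches suboptimality $\nu H^2/m$ (Theorem 1). This saves a factor of $\nu$ in memory. Up to horizon factors, no method in a general oracle model does better, however many iterations it runs (Theorem 3). The model contains the idealized algorithms of Sherman et al. (2025b).

**Where VGD has to hold.** Theorem 1 needs VGD only on mixtures of $k$ actors. Under this assumption the error $\nu H^2/k$ is optimal up to a constant among all sample efficient learners (Theorem 2). The case $k=1$ shows that the CPI guarantee of Sherman et al. (2025b, Section 4.2) fails as stated for non-convex classes. Its assumption must be extended to mixtures.

| VGD holds on | Learner | Quantity | Upper bound | Lower bound |
|---|---|---|---|---|
| $\operatorname{conv}\Pi$ | acts with $m$ actors | episodes | $(1+A/m)^H\cdot$ poly; poly if $m\ge H$ | $(1+A/m)^{\Omega(H)}$ if $m\le cH$ |
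| $\operatorname{conv}\Pi$ | black-box, $m$ actors | suboptimality | $\nu H^2/m$ | $\Omega(\min\{1,\nu/(Hm)\})$ |
| mixtures of $k$ actors | any sample efficient one | suboptimality | $\nu H^2/k$ | $\Omega(\min\{1,\nu H^2/k\})$ |

*Table 1: Summary of results. The first row holds for every $A\ge2$. The other two lower bounds use $\Theta(m)$ and $k+1$ actions, respectively.*

### 1.2 Related work

**Policy learning under gradient dominance.** Gradient dominance underlies the analyses of Agarwal et al. (2021), Bhandari and Russo (2024) and Sherman et al. (2025a,b). Brukhim et al. (2022) and Agarwal et al. (2023) improve the rates of CPI-type methods using mixtures that grow with the number of iterations. The latter obtain $\epsilon^{-2}$ samples under coverage. Cesani et al. (2026) study minimax rates under gradient dominance in parameter space. We address the number of actors and do not optimize the polynomial factors in our sample bounds.

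**Memory in approximate policy iteration.** Scherrer (2014) compares the memory of policy iteration schemes. He gives upper bounds that trade memory against concentrability coefficients, assuming an approximately greedy operator. Frank–Wolfe methods can bound their memory by the ambient dimension (Boyd et al., 2015), but here that dimension scales with the number of states. Raz (2016) bounds the memory needed to process a stream of examples. Theorem 4 places no limit on that memory and bounds the size of the policy that produces the examples.

**Agnostic RL more generally.** Jia et al. (2023), Krishnamurthy et al. (2025) and Li et al. (2026) study learnability through the structure of $\Pi$ and the form of access to the environment. DeWeese and Qu (2026) improve the landscape by following one sampled actor for several steps. We know of no earlier lower bound on the number of actors under VGD.

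**Techniques.** Several ingredients of our proofs are known.

- Algorithm 1 takes pairwise Frank–Wolfe steps (see Lacoste-Julien and Jaggi, 2015) of a fixed size.
- Subsampling a mixture is Maurey's method (Pisier, 1981), and $\|x\|_2^2$ is the standard obstacle to sparsity (Jaggi, 2013).
- Algorithm 2 uses pessimistic importance weighting, in the spirit of Bottou et al. (2013) and Metelli et al. (2018).
- Our hard instances end in a combination lock (Krishnamurthy et al., 2016).
- Lemma 7 resembles subkey prediction (Bellare et al., 2016). It uses the core extraction argument of Göös et al. (2016) and Alweiss et al. (2021).

## 2 Preliminaries

**Episodic MDPs.** An MDP has a finite state space $\mathcal S$, an action set $[A]$ with $A\ge 2$, and a horizon $H$. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has total cost $c(\tau)\in[0,1]$. A *policy* maps states to action distributions. A *strategy* is any randomized, history-dependent rule. We write $V(\cdot)$ for the expected total cost.

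Our hard instances charge cost only at step $H$. They become discounted MDPs with $\gamma=1-1/H$ once an absorbing state is appended, which multiplies all values by $\gamma^{H-1}\ge 1/e$.

**Learning objective.** The class $\Pi$ is finite and otherwise arbitrary. The suboptimality of $\pi$ is $V(\pi)-V^\star(\Pi)$, where $V^\star(\Pi)=\min_{\pi\in\Pi}V(\pi)$. Policies are mixed state by state. The *ensembles of width $k$* are

$$\Pi_k=\Big\{\tfrac1k\textstyle\sum_{i=1}^k\pi_i:\ \pi_1,\dots,\pi_k\in\Pi\Big\}.$$

Let $\operatorname{gap}(\pi)=\max_{\tilde\pi\in\Pi}\langle\nabla V(\pi),\pi-\tilde\pi\rangle$. Maximizing over $\operatorname{conv}\Pi$ gives the same value.

### 2.1 Problem setup

**Definition 1 (VGD on a set).** Let $\nu\ge1$ and $\varepsilon_{\rm vgd}\ge0$. We say $(\nu,\varepsilon_{\rm vgd})$-VGD holds on $\mathcal X\subseteq\operatorname{conv}\Pi$ if

$$V(\pi)-V^\star(\Pi)\le\nu\operatorname{gap}(\pi)+\varepsilon_{\rm vgd}\qquad\text{for all }\pi\in\mathcal X.$$

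Sherman et al. (2025b) take $\mathcal X=\Pi$. Our upper bounds remain true if $V^\star(\Pi)$ is replaced throughout by the optimal value in $\Pi_k$ or $\operatorname{conv}\Pi$. In our lower bounds all these values are zero.

Counting the networks in memory is too permissive, because an actor can be stored as its training set and retrained at every time step. We use two precise notions. The first limits only the size of the policy that acts.

**Definition 2 ($m$-actor learner).** The learner knows $\Pi$ and fixes a family $\mathcal B$ of at most $|\Pi|^m$ strategies before interacting. In each episode it runs a member of $\mathcal B$, then sees the trajectory, the costs and the strategy's coins. Its computation, its memory between episodes and its output are unrestricted.

Any method whose behavior in an episode is determined by $m$ actors and $B$ further bits is an $(m+\lceil B/\log_2|\Pi|\rceil)$-actor learner. The second notion describes methods built on an optimization oracle.

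**Definition 3 (black-box method with $m$ actors).** The method starts with no actors and holds at most $m$ when it makes a query. A query has two parts.

- A *behavior rule* chooses each action from its own coins, the past actions and costs, and the outputs of the held actors on the states visited so far.
- A *loss* for a candidate $\pi\in\Pi$ is a $[0,1]$-valued function of the coins, the actions, the costs, and the outputs of $\pi$ and of the held actors along the trajectory.

An *$\alpha$-oracle* returns any actor whose expected loss is within $\alpha$ of the minimum over $\Pi$. The method then decides which actors to keep. It may make any finite number of queries and use any knowledge of the MDP in its decisions. It outputs a behavior rule on at most $m$ held actors.

After rescaling their objectives, the idealized algorithms of Sherman et al. (2025b) are black-box methods.

## 3 Policy learning with ensembles of fixed width

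CPI adds an actor at each iteration and shrinks the weights of the others. Algorithm 1 keeps the weights equal and replaces the worst actor.

> **Algorithm 1: Swap-CPI**
>
> **Input:** $k,K,n$ and a tolerance $\alpha$. Let $\pi^1$ consist of $k$ copies of any actor.
>
> **For** $t=1,\dots,K$:
> 1. Collect $n$ episodes. In each, draw $h\in[H]$ uniformly, play a uniform action at step $h$, and follow $\pi^t$ at all other steps.
> 2. Let $\widehat\Phi(\pi)$ be the average of $AH\,\pi(a_h|s_h)\,c(\tau)$ over these episodes.
> 3. Let $\pi^+$ minimize $\widehat\Phi$ over $\Pi$ to within $\alpha$. Let $\pi^-$ maximize $\widehat\Phi$ over the $k$ actors of $\pi^t$.
> 4. Replace $\pi^-$ by $\pi^+$ to obtain $\pi^{t+1}$.
>
> **Return** $\hat\pi=\pi^{K+1}$.

**Theorem 1.** *Suppose $(\nu,\varepsilon_{\rm vgd})$-VGD holds on $\Pi_k$, and let $\epsilon,\delta\in(0,1)$. Algorithm 1, with $K=\lceil\nu k\ln(2/\epsilon)\rceil$ and $\widetilde O(\nu^3kAH^2\log|\Pi|/\epsilon^2)$ episodes in total, guarantees with probability at least $1-\delta$ that*

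$$V(\hat\pi)-V^\star(\Pi)\le\frac{\nu H^2}{k}+\epsilon+\varepsilon_{\rm vgd}.$$

Under this assumption, no amount of memory or computation removes the first term.

**Theorem 2.** *Let $H\ge8$, $k\ge1$, $A=k+1$ and $\nu\ge8\ln H$. There are a class with $|\Pi|\le A^H$ and a family of MDPs, each satisfying $(\nu,0)$-VGD on all mixtures of at most $k$ actors, with the following property. Every learner that uses at most $A^{H/2}/4$ episodes has, on some MDP in the family, expected suboptimality at least*

$$\frac12\min\Big\{\frac12,\ \frac{\nu H^2}{10^4\,k}\Big\}.$$

For a non-convex class, the gap can be large because of a direction that leaves the class and says nothing about the good actors. Taking $k=1$ shows that VGD on $\Pi$ is insufficient even with two actions. The CPI analysis of Sherman et al. (2025b) applies the VGD inequality at iterates outside $\Pi$. Appendix B.2 shows that CPI can fail even with an exact oracle.

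Now suppose VGD holds on all of $\operatorname{conv}\Pi$. Black-box methods still cannot improve on the rate $\nu/m$.

**Theorem 3.** *Let $H\ge5$, $m\ge1$ and $\nu\ge24H$. There are an MDP with $A=16m+17$ actions and a class with $\log|\Pi|=O(m)$ that satisfy $(\nu,0)$-VGD on $\operatorname{conv}\Pi$, and an $\alpha$-oracle with $\alpha=2A^{3-H}$, such that every black-box method with $m$ actors has suboptimality at least*

$$\min\Big\{\frac14,\ \frac{\nu}{512(m+1)H}\Big\}.$$

With the loss $\pi(a_h|s_h)c(\tau)$, Swap-CPI is a black-box method. By Lemma 1 below, an $\alpha$-oracle adds at most $\nu AH\alpha$ to its error. This is at most $\nu H/m$ for the tolerance in Theorem 3. So the two bounds match up to horizon factors.

## 4 Policy learning with fewer actors

### 4.1 The tradeoff between actors and samples

Theorem 3 applies to methods that must represent their current solution by the actors they hold. A general learner needs its actors only to produce useful data. The number required for this does not grow with $\nu$ or $1/\epsilon$.

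**Theorem 4.** *There is a universal constant $c>0$ for which the following hold.*

*(i) For every $\Pi$, $m\ge1$, $\nu\geq 1$ and $\epsilon,\delta\in(0,1)$, there is an $m$-actor learner with this guarantee. If $(\nu,\varepsilon_{\rm vgd})$-VGD holds on $\operatorname{conv}\Pi$, its suboptimality is at most $\epsilon+\varepsilon_{\rm vgd}$ with probability at least $1-\delta$. Its expected number of episodes is*

$$\Gamma_m\cdot\widetilde O\Big(\frac{\nu^4AH^4\log|\Pi|}{\epsilon^3}\Big),\qquad \Gamma_m=\begin{cases}\big(\frac{m+A}{m+1}\big)^H& m<H,\\[2pt] 1& m\ge H.\end{cases}$$

*(ii) For all $A\ge2$ and $1\le m\le cH$, there is a class of deterministic policies with $\log|\Pi|=O(H\log A)$ with this property. For every $m$-actor learner that uses at most*

$$\tfrac18\,(1+A/m)^{cH}$$

*episodes, there is an MDP on which its expected suboptimality is at least $1/16$. This MDP satisfies $(64AH^3,0)$-VGD on $\operatorname{conv}\Pi$, and $\Pi$ contains a policy that is optimal among all strategies.*

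Thus polynomial sample complexity takes $\Theta(H/\log H)$ actors when $A=2$, and $\Theta(H)$ actors when $A\ge H$.

The upper bound samples $m$ actors from the current ensemble, smooths their average, and corrects the trajectory law by rejection sampling. In the lower bound, the costs reveal the optimal actor only in episodes that imitate a hidden mixture of $\Theta(m)$ actors. The gradient leads to this mixture, so VGD holds. However, no family of $|\Pi|^m$ strategies can imitate more than a small fraction of the possible mixtures.

### 4.2 Learning without replay

The learner of Theorem 4(i) remembers its whole ensemble between episodes. Algorithm 2 carries only $m$ actors from one iteration to the next. For a behavior policy $b$ and a threshold $\xi\ge1$, define

$$\omega_\pi(\tau)=\prod_{h=1}^H\frac{\pi(a_h|s_h)}{b(a_h|s_h)}\ \mathbf 1\Big\{\sum_a\frac{\pi(a|s_h)^2}{b(a|s_h)}\le\xi\Big\}.$$

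> **Algorithm 2: Subsampled ensemble policy optimization**
>
> **Input:** $m\le k$ and $K,n,\alpha,\iota$. Set $\xi=(1+32A\iota/m)^2$. Let $\pi_1=\dots=\pi_m=\pi^1$ be any actor.
>
> **For** $t=1,\dots,K$:
> 1. Run $b=(2\iota+\sum_{i=1}^m\pi_i)/(m+2A\iota)$ for $n$ episodes.
> 2. Let $\widehat R(\pi)$ be the average of $(1-c(\tau))\min\{\omega_\pi(\tau),\xi^H/\alpha\}$. Let $\pi^{t+1}$ maximize $\widehat R$ over $\Pi_k$.
> 3. If $t=K$, **return** $\hat\pi=\pi^{K+1}$. Otherwise draw $\pi_1,\dots,\pi_m$ independently and uniformly from the actors of $\pi^{t+1}$, and discard the data and $\pi^{t+1}$.

**Theorem 5.** *Suppose $(\nu,\varepsilon_{\rm vgd})$-VGD holds on $\Pi_k$. Let $1\le m\le k$ and $\epsilon,\delta\in(0,1)$. For a suitable $\iota=O(\log\frac{AH\nu m}{\epsilon\delta})$, Algorithm 2 attains the suboptimality bound of Theorem 1 with probability at least $1-\delta$, using*

$$\Big(1+\frac{32A\iota}{m}\Big)^{2H}\cdot\widetilde O\Big(\frac{\nu^3m^3k\log|\Pi|}{\epsilon^2}\Big)\quad\text{episodes.}$$

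Hence $\widetilde O(AH)$ persistent actors suffice for polynomial sample complexity. This result is statistical: step 2 searches over whole ensembles, and we do not claim an efficient implementation of it.

## A Proofs of the upper bounds

### A.1 Analysis preliminaries

Let $W(\pi_1,\dots,\pi_H)\in[0,1]$ be the expected cost of following $\pi_h$ at step $h$. It is multilinear, and $V(\pi)=W(\pi,\dots,\pi)$. Put

$$\Phi_\pi(\pi')=\sum_{h=1}^HW(\pi,\dots,\pi,\underbrace{\pi'}_{\text{step }h},\pi,\dots,\pi),\qquad e(\pi)=V(\pi)-V^\star(\Pi)-\varepsilon_{\rm vgd}-\frac{\nu H^2}{k}.$$

Then $\langle\nabla V(\pi),\pi'-\pi''\rangle=\Phi_\pi(\pi')-\Phi_\pi(\pi'')$.

**Lemma 1.** *Assume $(\nu,\varepsilon_{\rm vgd})$-VGD on $\Pi_k$. Let $\pi'$ be obtained from $\pi\in\Pi_k$ by replacing an actor $\pi^-$ with $\pi^+$, where $\Phi_\pi(\pi^-)-\Phi_\pi(\pi^+)\ge\operatorname{gap}(\pi)-\beta$. Then*

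$$e(\pi')\le\Big(1-\frac1{\nu k}\Big)e(\pi)+\frac\beta k.$$

*A replacement with $\beta=0$ always exists.*

*Proof.* On $[0,1/k]$, the second derivative of $\eta\mapsto V(\pi+\eta(\pi^+-\pi^-))$ is a sum of $H(H-1)$ terms. Each is $W$ with $\pi^+-\pi^-$ in two arguments and policies in the others, so each is at most $2$. By Taylor's theorem,

$$V(\pi')\le V(\pi)-\frac{\operatorname{gap}(\pi)-\beta}{k}+\frac{H^2}{k^2}.$$

VGD gives $\operatorname{gap}(\pi)\ge e(\pi)/\nu+H^2/k$, which proves the inequality.

For the last claim, let $\pi^+$ minimize $\Phi_\pi$ over $\Pi$ and let $\pi^-$ maximize it over the actors of $\pi$. Linearity gives $\Phi_\pi(\pi^-)\ge\Phi_\pi(\pi)$. ∎

### A.2 Swap-CPI

*Proof of Theorem 1.* Set $\alpha=\epsilon/(10\nu)$ and $n=\lceil3AH^2\alpha^{-2}\ln(2K|\Pi|/\delta)\rceil$.

At iteration $t$, each summand of $\widehat\Phi(\pi)$ lies in $[0,AH]$ and has mean $\Phi_{\pi^t}(\pi)\le H$. Its second moment is therefore at most $AH^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat\Phi-\Phi_{\pi^t}|\le\alpha$ on $\Pi$ at every iteration.

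On this event Lemma 1 applies with $\beta=5\alpha$. Since $e(\pi^1)\le1$,

$$e(\pi^{K+1})\le\exp\big(-K/(\nu k)\big)+5\nu\alpha\le\epsilon.\qquad∎$$

### A.3 Simulating a mixture

**Lemma 2.** *Draw $\pi_1,\dots,\pi_m$ independently and uniformly from the actors of an ensemble $\pi$. Let $b=(1+\sum_i\pi_i)/(m+A)$. For any fixed state-action pairs $(s_h,a_h)_{h\in I}$ with $|I|\le H$,*

$$\mathbb E\prod_{h\in I}b(a_h|s_h)\ \ge\ \Big(\frac{m+1}{m+A}\Big)^H\prod_{h\in I}\pi(a_h|s_h).$$

*Proof.* We may assume that the right side is positive. Fix one pair $(s,a)$, and let $p=\pi(a|s)$ and $Z=\sum_i\pi_i(a|s)$. For $v\in(0,1]$, convexity gives $\mathbb E\,v^{\pi_i(a|s)}\le1-p+pv$. Hence

$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E\,v^Z\,dv\le\int_0^1(1-p+pv)^m\,dv\le\frac1{(m+1)p}.$$

By Jensen's inequality, $\mathbb E\ln b(a|s)\ge\ln\frac{(m+1)p}{m+A}$. A second application gives $\mathbb E\prod_hb(a_h|s_h)\ge\exp(\sum_h\mathbb E\ln b(a_h|s_h))$, and the claim follows. ∎

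*Proof of Theorem 4(i).* Run Algorithm 1 with $k=\lceil2\nu H^2/\epsilon\rceil$ and accuracy $\epsilon/2$. It remains to generate its samples $(h,\tau)$ with strategies indexed by $\Pi^m$.

If $m\ge H$, draw $H$ actors independently from $\pi^t$ before each episode. Use the $j$-th actor at step $j$, except at the random exploration step $h$. The resulting sample has exactly the required law.

If $m<H$, draw a fresh $b$ as in Lemma 2 before each episode and use it in place of $\pi^t$. Afterwards, accept the sample with probability

$$\Gamma_m^{-1}\prod_{j\ne h}\pi^t(a_j|s_j)\Big/\ \mathbb E\prod_{j\ne h}b(a_j|s_j).$$

The expectation is over a new draw of $b$ with $\tau$ fixed. By Lemma 2 this ratio is at most $1$. The probability of generating and accepting $(h,\tau)$ is $\Gamma_m^{-1}$ times its probability in Algorithm 1. So accepted samples have the required law, and each takes $\Gamma_m$ episodes in expectation. ∎

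### A.4 Learning without replay

**Lemma 3.** *Let $\iota\ge1$. Draw $m$ actors independently and uniformly from an ensemble $\pi$, and form $b$ and $\xi$ as in Algorithm 2. Fix a state $s$ and a policy $\pi'$ with $|\pi'(a|s)-\pi(a|s)|\le1/m$ for all $a$. With probability at least $1-2Ae^{-\iota}$,*

$$\sum_a\pi'(a|s)^2/b(a|s)\le\xi.$$

*Proof.* Write $\mu_a=m\pi(a|s)$, $\mu'_a=m\pi'(a|s)$, $Z_a=\sum_i\pi_i(a|s)$ and $Y_a=Z_a+2\iota$. By the Chernoff and Bernstein bounds, with the stated probability every action satisfies

$$-\sqrt{2\mu_a\iota}\le Z_a-\mu_a\le\sqrt{2\mu_a\iota}+\iota.$$

Then $Y_a\ge\mu_a/2+\iota$, and so

$$(\mu_a'-Y_a)^2\le(\sqrt{2\mu_a\iota}+4\iota)^2\le4\mu_a\iota+32\iota^2\le32\iota Y_a.$$

Since $\sum_aY_a=m+2A\iota$,

$$\sum_a\frac{\mu_a'^2}{Y_a}=\sum_a\frac{(\mu_a'-Y_a)^2}{Y_a}+2m-\sum_aY_a\le m+32A\iota.$$

Multiplying by $(m+2A\iota)/m^2$ proves the claim. ∎

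*Proof of Theorem 5.* Set

$$K=\lceil2\nu m\ln(2/\epsilon)\rceil,\quad\alpha=\frac{\epsilon}{32\nu m},\quad\iota=\ln\frac{4AHK}{\alpha\delta},\quad n=\Big\lceil\frac{3\xi^H}{\alpha^2}\ln\frac{4K|\Pi|^k}{\delta}\Big\rceil.$$

Fix an iteration and condition on $\pi^t$. For the analysis only, let $\pi'\in\Pi_k$ result from $\lfloor k/m\rfloor$ successive replacements with $\beta=0$. By Lemma 1, $e(\pi')\le\rho\,e(\pi^t)$, where

$$\rho=\Big(1-\frac1{\nu k}\Big)^{\lfloor k/m\rfloor}\le\exp\Big(-\frac1{2\nu m}\Big)\le1-\frac1{4\nu m}.$$

The policy $\pi'$ is within $1/m$ of $\pi^t$ entrywise, and it does not depend on the subsample that defines $b$. Let $\zeta$ be the probability that $\pi'$ visits a state where the inequality of Lemma 3 fails. Then $\mathbb E\zeta\le2AHe^{-\iota}$. By Markov's inequality, $\zeta\le\alpha$ with probability at least $1-\delta/(2K)$.

Now fix such a $b$. Conditioning backwards from step $H$ shows that $\mathbb E_b\,\omega_\pi^2\le\xi^H$ for every $\pi$. Clipping at $\xi^H/\alpha$ therefore lowers the mean by at most $\alpha$. A change of measure gives

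$$\mathbb E\widehat R(\pi)\le1-V(\pi)\ \text{ for all }\pi,\qquad\mathbb E\widehat R(\pi')\ge1-V(\pi')-2\alpha.$$

By Bernstein's inequality, $|\widehat R-\mathbb E\widehat R|\le\alpha$ on $\Pi_k$ with probability at least $1-\delta/(2K)$. In that case $V(\pi^{t+1})\le V(\pi')+4\alpha$.

So with probability at least $1-\delta$, we have $e(\pi^{t+1})\le\rho\,e(\pi^t)+4\alpha$ for all $t$. Hence $e(\hat\pi)\le\rho^K+16\nu m\alpha\le\epsilon$. ∎

## B Proofs of the lower bounds

### B.1 Lock instances

The three constructions share the following structure.

**States and actors.** Each step presents an observation. The observations follow a known law that does not depend on the actions. The state is the history of observations and actions.

An actor is a pair consisting of a *front* and a *back*, and $\Pi$ contains all pairs. The two parts control disjoint sets of steps, and each reads only the step index and the current observation. A mixture is thus described by a distribution $x$ over fronts and a distribution $y$ over backs.

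**The lock.** The back controls the last $\ell$ steps. One back $z$ is distinguished, and the lock *opens* if all $\ell$ actions agree with those of $z$. Under a mixture this will happen independently of the earlier steps, with probability

$$\Lambda(y)=\prod_{t=1}^\ell(1-u_t(y)).$$

Here each $u_t\in[0,1]$ is affine in $y$ and vanishes at $z$. Put $U=\sum_tu_t$.

**Costs.** The cost is paid at step $H$. It is $0$ if the lock opens. Otherwise it is a function $f\in[0,1]$ of the earlier steps. Its mean $F(x,y)$ will be affine in $y$ and minimized at $y=z$. Therefore

$$V(x,y)=(1-\Lambda(y))\,F(x,y),\qquad V^\star(\Pi)=0.$$

**Lemma 4.** *Let $\nu\ge2$, and define*

$$g(x,y)=\max\Big\{F(x,y)-F(x,z),\ \max_{x'}\langle\nabla_xF(x,y),x-x'\rangle\Big\}.$$

*If $U(y)\le1/2$ or $F(x,y)\le\nu g(x,y)$, then $V(x,y)\le\nu\operatorname{gap}(x,y)$.*

*Proof.* Moving $y$ toward $z$ increases $\Lambda$ at rate $\sum_tu_t\prod_{t'\ne t}(1-u_{t'})\ge U\Lambda$. It decreases $F$ at rate $F(x,y)-F(x,z)\ge0$. Moving $x$ leaves $\Lambda$ unchanged. Hence

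$$\operatorname{gap}\ge U\Lambda F\qquad\text{and}\qquad\operatorname{gap}\ge(1-\Lambda)g.$$

If $F\le\nu g$, the second bound suffices. If $U\le1/2$, then $\Lambda\ge1-U\ge1/2$, so $V\le UF\le2\operatorname{gap}$. ∎

In a *string lock*, the backs are the strings in $[A]^\ell$, each played symbol by symbol, and $z$ is unknown to the learner.

**Lemma 5.** *Consider a string lock with $f\ge\lambda$. Suppose $f=f_0$ outside an event $\mathcal E$, where neither $f_0$ nor $\mathcal E$ depends on $z$. Suppose $\Pr(\mathcal E)\le p_0$ under every strategy the learner may run. If $z$ is uniform, the learner's output after $n$ episodes has expected cost at least*

$$\lambda\big(1-np_0-(n+1)A^{-\ell}\big).$$

*Proof.* Run the learner in the MDP whose cost is always $f_0$, then run its output for one more episode. This experiment is independent of $z$, so each of its $n+1$ episodes ends with the string $z$ with probability $A^{-\ell}$.

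Couple it with the true experiment by using the same randomness. Suppose no episode ends with $z$ and $\mathcal E$ does not occur in the first $n$ episodes. Then the two experiments produce the same trajectories, and the last true episode costs at least $\lambda$. A union bound completes the proof. ∎

### B.2 VGD on small ensembles

*Proof of Theorem 2.* Let $L=2\lfloor H/4\rfloor$, so that $L\ge\max\{4,H/3\}$. The fronts are the $A$ constant actions, played in the first $L$ steps. A string lock of length $\ell=H-L\ge H/2$ follows.

Let $T$ be the first of these $L$ steps at which an action is repeated, with $T=\infty$ if there is none. Set

$$f=\lambda+\sum_{t=2}^Lq_t\mathbf 1\{T\le t\},\qquad q_t=\frac1{4L}+\frac1{4t\ln L},\qquad\lambda=\min\Big\{\frac12,\frac{\nu H^2}{10^4k}\Big\}.$$

We have $\sum_tq_t\le1/2$, so $f\in[\lambda,1]$.

Suppose $x$ is supported on at most $k$ actions, and let $a$ lie outside its support. Write $p_t=\Pr_x(T>t)$. Under $(1-\eta)x+\eta e_a$, this probability becomes

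$$(1-\eta)^tp_t+t\eta(1-\eta)^{t-1}p_{t-1}.$$

Its derivative at $\eta=0$ is $t\Pr(T=t)$. Therefore

$$g\ge\sum_{t=2}^Ltq_t\Pr(T=t)\ge\frac{\Pr(T\le L)}{4\ln L}+\frac{\Pr(L/2<T\le L)}8.\tag{1}$$

In particular, $F-\lambda\le\frac12\Pr(T\le L)\le2g\ln L\le\nu g/2$.

We next show that $\lambda\le\nu g/2$. Let $r=\Pr(T\le L/2)$. If $r\ge1/2$, then (1) gives $\nu g/2\ge1/2\ge\lambda$.

Suppose $r<1/2$. The two halves of the $L$ steps are independent, so $\Pr(L/2<T\le L)\ge(1-r)r$, and $g\ge r/16$. By Maclaurin's inequality, the uniform distribution on $k$ points maximizes the probability of no repeat. Hence

$$1-r\le\exp\Big(-\frac{(L/2)(L/2-1)}{2k}\Big)\le\exp\Big(-\frac{H^2}{144k}\Big).$$

Since $-\ln(1-r)\le2r$, we get $g\ge H^2/(4608k)$. Again $\nu g/2\ge\lambda$.

Thus $F\le\nu g$, and Lemma 4 gives VGD on all mixtures of at most $k$ actors. Lemma 5 with $p_0=0$ gives expected suboptimality at least $\lambda/2$. ∎

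**Remark (CPI with an exact oracle).** Take $k=1$, and start CPI at an actor whose string differs from $z$ in at least two positions. There $\Lambda$ and all its directional derivatives vanish, and $F$ does not depend on $y$. An exact oracle may therefore return the same string at every iteration. All iterates then have suboptimality at least $\lambda$, although $(\nu,0)$-VGD holds on $\Pi$.

### B.3 Black-box methods

*Proof of Theorem 3.* Let $N=8(m+1)$, so that $A=2N+1$, and let $\ell=H-3$.

**Construction.** The fronts are the elements of $\mathbb Z_N$. The backs are $z$ and the *decoys* $(d,T)$, where $d\in\mathbb Z_N$ and $T\subseteq\mathbb Z_N$ has size $m+1$.

Steps 1 to 3 share one observation. It consists of a uniform shift $r\in\mathbb Z_N$ and an independent, uniformly random labeling of the actions by the symbols $(v_i)_{i\in\mathbb Z_N}$, $(w_d)_{d\in\mathbb Z_N}$ and $w_*$.

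- At steps 1 and 2, front $i$ plays $v_i$.
- At step 3, $z$ plays $w_*$. Decoy $(d,T)$ plays $v_{d+r}$ if $d+r\notin T$, and $w_d$ otherwise.
- Each lock step shows a fresh table of independent uniform actions, one per back. Each back plays its own entry, so $u_t=(1-y_z)(1-1/A)$.

Set $\lambda=\min\{\frac12,\frac{\nu}{32NH}\}$ and $f=\lambda+\frac14\mathbf 1\{a_1=a_2\}+\frac14\mathbf 1\{a_1=a_3\}$. Then

$$F=\lambda+\frac{\|x\|_2^2}4+\frac{B(x,y)}4,\qquad B(x,y)=\frac1N\sum_{(d,T)}y_{d,T}\,(1-x(T))\in\Big[0,\frac1N\Big].$$

**VGD.** By Lemma 4 we may assume $U>1/2$, which implies $1-y_z>1/(2H)$.

If $\|x\|_2^2\ge2/N$, take $x'$ uniform. This gives

$$g\ge\frac12\Big(\|x\|_2^2-\frac1N\Big)-\frac1{4N}\ge\frac{\|x\|_2^2}8\ge\frac1{4N},\qquad F-\lambda\le\frac38\|x\|_2^2\le3g.$$

Otherwise, Cauchy–Schwarz gives $x(T)\le1/2$ for every decoy. Then

$$g\ge\frac B4\ge\frac1{16NH},\qquad F-\lambda\le\frac3{4N}\le12Hg.$$

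In both cases $\lambda$ and $F-\lambda$ are each at most $\nu g/2$. So VGD holds on $\operatorname{conv}\Pi$.

**The oracle.** We show by induction that the oracle never has to return an actor with back $z$. Suppose no held actor has this back. If the current query has an exact minimizer with another back, return it. Otherwise let $(i,z)$ be a minimizer.

Choose $T$ to contain $i$ and all held fronts. Choose $d$ different from the first coordinate of every held decoy. We compare the candidates $(i,z)$ and $(i,(d,T))$.

For every $r$, the label that either candidate plays at step 3 differs from $v_i$ and from all labels played by held actors at steps 1 to 3. The labeling is uniform, so the outputs of the held actors and the candidate at these steps have the same joint law in both cases. At the lock steps, either candidate's entries are uniform and independent of the held actors' entries.

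The behavior rule sees the states only through the held actors, and $f$ is a function of the actions. So the two expected losses would be equal if the cost were always $f$. The actions are independent of the entries of $z$, so the lock opens with probability $A^{-\ell}$. The true expected losses therefore differ by at most $2A^{-\ell}=\alpha$, and the oracle may return $(i,(d,T))$.

The method's output also opens the lock with probability $A^{-\ell}\le1/2$. Its cost is thus at least $\lambda/2$. ∎

### B.4 Learners that act with $m$ actors

We prove Theorem 4(ii) with $c=2^{-29}$.

**Parameters.** Let $k$ be the power of two in $[512m,1024m)$. Let $A'$ be the largest power of two that is at most $A$. Put

$$w=\min\{k,A'/2\},\qquad r=k/w,\qquad q=A'/w\ge2.$$

Either $r=1$ or $q=2$. Divide $k$ *seats* into $w$ *teams* of $r$ seats, and give the teams disjoint alphabets of $q$ actions each. Further, put

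$$L=4096k,\qquad J=\Big\lfloor\frac H{4L}\Big\rfloor,\qquad\ell=H-JL-3,\qquad p=q^{-Jw/2}.$$

Since $m\le cH$, we have $J\ge H/(8L)$, $\ell\ge H/2$ and $A^{-\ell}\le p$. We claim that

$$1/p\ge(1+A/m)^{cH}.\tag{2}$$

First, $\ln(1/p)\ge2^{-16}H\frac wk\ln q$. If $w=k$, then $1+A/k\le1+2q\le q^3$. Otherwise $\frac wk\ln q\ge\frac{A\ln2}{4k}$. In both cases $\frac wk\ln q\ge\frac16\ln(1+A/k)$. By concavity, $\ln(1+A/k)\ge2^{-10}\ln(1+A/m)$, and (2) follows.

Finally, let $M=\lceil H\ln A/p^2\rceil$ and $N=\max\{(kM)^2,kA^H\}$.

**Actors.** There are $N$ fronts for each seat. A *table* assigns to each front an independent uniform action from the alphabet of its team, and a front plays its entry in the current table. The backs are strings in $[A]^\ell$. Hence $|\Pi|=kNA^\ell\le N^2$ and $\log|\Pi|=O(H\log A)$.

An episode has four phases. The front controls the first two and the back controls the last two.

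1. *Gate.* There are $J$ blocks of $L$ steps. A fresh table is drawn for each block and shown throughout it.
2. *Guide.* One more fresh table is shown for two steps. Call the actions $a$ and $a'$.
3. *Hint.* A uniform position $t\in[\ell]$ is shown, and a back plays its $t$-th symbol. Call the action $a''$.
4. *Lock.* This is a string lock of length $\ell$.

**Costs.** The MDP is specified by $z$ and a *key* $S\in[N]^k$, which selects one front for each seat. Let $x_S$ be the uniform mixture of the selected fronts.

A *cell* is a pair consisting of a block and a team. For each cell, define two vectors in $\mathbb R^q$:

- $\mathbf n$ is the histogram of the entries of the team's $r$ selected fronts in the block's table.
- $\hat{\mathbf n}$ is $k/L$ times the histogram of the actions played in the block, restricted to the team's alphabet.

The cell *matches* if $\|\hat{\mathbf n}-\mathbf n\|_2^2\le r/64$. Let $\mathcal E_S$ be the event that at most $Jw/32$ cells fail to match.

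Let $P_x$ be the action distribution of $x$ on the guide table, and write $P_S=P_{x_S}$. With $\kappa=1/(8AH^2)$, set

$$f=\frac12+\frac18\langle e_a-P_S,\ e_{a'}-P_S\rangle-\kappa\,\mathbf 1\{\mathcal E_S\}\,\mathbf 1\{a''=z_t\}\ \in\Big[\frac18,\frac34\Big].$$

Writing $D(x)=\mathbb E\|P_x-P_S\|_2^2$ and $G(x)=\Pr_x(\mathcal E_S)$, we have

$$F(x,y)=\frac12+\frac{D(x)}8-\kappa\,G(x)\Big(1-\frac{U(y)}\ell\Big).\tag{3}$$

**Lemma 6.**

*(a) $G(x_S)\ge1/2$.*

*(b) Fix a set $T$ of at most $k/64$ seats, the table entries of their selected fronts, and a string of $JL$ actions. Over the remaining entries, $\Pr(\mathcal E_S)\le p$.*

*Proof.* (a) Under $x_S$ and given the table, $\hat{\mathbf n}$ has mean $\mathbf n$. Its total variance is at most $(k/L)^2\cdot Lr/k=r/4096$. By Markov's inequality, a cell fails with probability at most $1/64$. A second application gives (a).

(b) Call a team, and each of its cells, *free* if at most $r/2$ of its seats lie in $T$. At most $2|T|/r\le w/32$ teams are not free. Different cells match independently. We show that a free cell matches with probability at most $1/q$.

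Any two matching values of $\mathbf n$ are within distance $\sqrt r/4$. If $r=1$, then $\mathbf n$ is a uniform basis vector, and at most one of its $q$ values matches.

If $q=2$, the first coordinate of $\mathbf n$ is a constant plus a $\mathrm{Bin}(r',1/2)$ variable with $r'\ge r/2$. Each value has probability at most $\min\{1/2,\sqrt{2/r}\}$. The two coordinates sum to $r$, so matching values of the first coordinate differ by at most $\sqrt{r/32}$. There is at most one such value if $r<32$, and there are at most $\sqrt{r/8}$ otherwise. In both cases the probability of a match is at most $1/2$.

Let $X$ be the number of matching free cells. The event $\mathcal E_S$ requires $X\ge\frac{15}{16}Jw$. Since $\mathbb E(8q)^X\le9^{Jw}$ and $9\cdot8^{-15/16}\le2^{7/16}\le q^{7/16}$,

$$\Pr(\mathcal E_S)\le\big(9\,(8q)^{-15/16}\big)^{Jw}\le q^{-Jw/2}.\qquad∎$$

Part (b) concerns actions fixed in advance, whereas a strategy sees the entire table. The next lemma shows that this helps for very few keys.

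**Lemma 7.** *For every strategy $\sigma$, the fraction of keys $S$ with $\Pr_\sigma(\mathcal E_S)>2p$ is at most $N^{-k/128}$.*

*Proof.* Let $\mathcal F$ be the set of these keys, and suppose $|\mathcal F|>N^{k-k/128}$.

Choose a maximal set $T$ of seats such that some assignment of fronts to $T$ is shared by at least $N^{-|T|/2}|\mathcal F|$ keys of $\mathcal F$. The empty set has this property, so $T$ exists. Let $\mathcal F'$ be the keys of $\mathcal F$ with that assignment. Then

$$N^{k-k/128-|T|/2}\le|\mathcal F'|\le N^{k-|T|},$$

which gives $|T|\le k/64$.

By maximality, each front whose seat is outside $T$ is selected by fewer than $|\mathcal F'|/\sqrt N$ keys of $\mathcal F'$. Since $kM\le\sqrt N$, we can greedily choose $S_1,\dots,S_M\in\mathcal F'$ so that no two share a front outside $T$.

Draw all gate tables in advance, and condition on the entries of the fronts assigned to $T$. For an action string $\mathbf a\in[A]^{JL}$, let $I_j(\mathbf a)$ indicate that $\mathcal E_{S_j}$ holds when $\mathbf a$ is played.

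For fixed $\mathbf a$, these $M$ indicators depend on disjoint sets of the remaining entries, so they are independent. By Lemma 6(b), each has mean at most $p$. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{\mathbf a}\frac1M\sum_{j=1}^MI_j(\mathbf a)\le p+\sqrt{\frac{JL\ln A}{2M}}\le2p.$$

No cost is revealed before step $H$, so the joint law of the tables and the actions of $\sigma$ does not depend on the key. It follows that $\frac1M\sum_j\Pr_\sigma(\mathcal E_{S_j})\le2p$. This contradicts the fact that every $S_j$ lies in $\mathcal F$. ∎

*Proof of Theorem 4(ii).*

**VGD.** By Lemma 4 and $F\le1$, it suffices to show $g\ge1/(64AH^3)$ whenever $U>1/2$.

Given the tables, the probability of $\mathcal E_S$ is a $[0,1]$-valued multilinear function of the $JL$ action distributions. Each gate table has the same law as the guide table. So along the segment from $x$ to $x_S$, the derivative of $G$ has absolute value at most

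$$\frac H2\,\mathbb E\|P_x-P_S\|_1\le\frac H2\sqrt{AD(x)}.\tag{4}$$

If $D(x)\le1/(4AH^2)$, then (4) and Lemma 6(a) give $G(x)\ge1/4$. By (3),

$$g\ge F(x,y)-F(x,z)=\frac{\kappa\,G(x)\,U}{\ell}\ge\frac1{64AH^3}.$$

If $D(x)>1/(4AH^2)$, then the bound (4) is at most $AH^2D(x)$. Since $\langle\nabla D(x),x-x_S\rangle=2D(x)$,

$$g\ge\langle\nabla_xF,x-x_S\rangle\ge\frac{D(x)}4-\kappa AH^2D(x)=\frac{D(x)}8\ge\frac1{32AH^2}.$$

So $(64AH^3,0)$-VGD holds on $\operatorname{conv}\Pi$ for all $S$ and $z$. Every actor with back $z$ has cost zero and is therefore optimal.

**Sample complexity.** The learner's family $\mathcal B$ has at most $N^{2m}$ strategies, and $k/128\ge4m$. By Lemma 7 and a union bound, there is a key $S$ with $\Pr_\sigma(\mathcal E_S)\le2p$ for every $\sigma\in\mathcal B$. Fix this key.

Outside $\mathcal E_S$, the function $f$ does not depend on $z$. Apply Lemma 5 with $\lambda=1/8$ and $p_0=2p$. We may assume $n\ge1$, since for $n=0$ that lemma already gives cost at least $1/16$. By (2) we have $n\le1/(8p)$. Hence for some $z$ the expected suboptimality is at least

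$$\frac18\big(1-2np-(n+1)p\big)\ge\frac18(1-4np)\ge\frac1{16}.\qquad∎$$
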